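# SHELL COLLAPSE: A $d^{d/4}$ THRESHOLD FOR HYPERBOLIC SPREADING AT TYPICAL DIMENSIONS AND SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The CurvSpread objective is a nearest-neighbor surrogate for a free energy on $d$-dimensional hyperbolic space, and the two share a critical confinement coefficient. We ask how many points $N$ it takes for them to share a radial law. We study minimizers of the unclipped, unclamped objective as $d\to\infty$, at a fixed neighbor order and a fixed supercritical confinement ratio. For sample sizes $N\ge e^d$ outside a set of arbitrarily small logarithmic density, the radii concentrate at the population radius, but they need not fluctuate as the population does. If $N^{1/d}\ll d^{1/4}$, minimizers collapse onto a shell whose width is negligible compared with the population width. The exponent is sharp: if $N^{1/d}\gg d^{1/4}$, then in most dimensions the width has the population order. If $N^{1/d}\gg d^{1/2}$, the Gaussian radial fluctuations of the population are recovered. For one neighbor, collapse extends to typical sizes down to $N=d^2$, with an explicit bound on the width.

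## 1 INTRODUCTION

A spreading regularizer is usually designed at the population level and then optimized over finitely many points. CurvSpread (Anonymous, 2026) starts from Riemannian entropy under a linear radial penalty of strength $\beta$. At curvature $-\kappa$, an equilibrium $q_\beta$ exists exactly when $\chi=\beta/((d-1)\sqrt\kappa)$ exceeds one. That paper proves the same threshold for its $k$-nearest-neighbor surrogate at every sample size. It leaves open where the minimizers lie and whether they resemble $q_\beta$.

Limit laws for related nearest-neighbor energies are known in fixed dimension (Hardin et al., 2022), but they do not say how $N$ must grow with $d$. One might expect the radius to be easy. It is a scalar, and independent draws from $q_\beta$ reproduce its law as soon as $N\to\infty$, in any dimension.

For minimizers, typically even exponentially many points are too few. Below, *typical* means outside a set of arbitrarily small logarithmic density (Section 2). The parameters $k$ and $\chi>1$ are fixed, $d\to\infty$, and there is no clipping or numerical clamp.

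- **The radius transfers.** Radii concentrate at the population mode for typical $N\ge e^d$, and for every subexponential $N\to\infty$ (Proposition 1).
- **A superexponential lower bound.** For typical $N\ge e^d$ with $N^{1/d}\ll d^{1/4}$, the radial fluctuations vanish on the population scale (Proposition 2). For $k=1$ we bound the width and the loss incurred by having the population's radial law (Proposition 3).
- **A matching construction.** For typical $(d,N)$ with $N^{1/d}\gg d^{1/4}$, the fluctuations have the population order (Proposition 4).
- **Recovery of the law.** For typical $N$ with $N^{1/d}\gg d^{1/2}$, they are Gaussian with the population variance (Proposition 5).

## 2 THE OBJECTIVE AND ITS RADIAL LAW

Fix $\kappa>0$, $\chi>1$ and $k\ge1$, and put $\beta=\chi(d-1)\sqrt\kappa$. For tangent coordinates $Y=(y_1,\dots,y_N)\in(\mathbb R^d)^N$, let $r_i=|y_i|$ and let $\epsilon_i$ be the distance from $y_i$ to its $k$-th nearest neighbor. Up to an additive constant, the functional of Anonymous (2026, Eq. 9) is

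$$\mathcal L_\beta(Y)=\frac1N\sum_{i=1}^N\big[V(r_i)-d\log\epsilon_i\big],\qquad V(r)=\beta r-(d-1)\log\frac{\sinh(\sqrt\kappa\,r)}{\sqrt\kappa\,r}.\tag{1}$$

Write $\xi(Y)=\mathcal L_\beta(Y)-\inf\mathcal L_\beta$. A sequence of configurations consists of *near-minimizers* if $\xi(Y)\to0$.

**The population scale.** The radial density of $q_\beta$ is proportional to $e^{-\beta r}\sinh^{d-1}(\sqrt\kappa r)$, with mode $r^\star=\kappa^{-1/2}\operatorname{arccoth}\chi$. Under this law,

$$\sqrt{\kappa d(\chi^2-1)}\,(r-r^\star)\Rightarrow\mathcal N(0,1)$$

(Appendix C.1). Let $\nu_Y$ be the empirical law of the same statistic over $r_1,\dots,r_N$. Define the width $w(Y)=N^{-1}\sum_i\sqrt\kappa\,|r_i-r^\star|$. The population width has order $d^{-1/2}$.

**Typical sample sizes.** Given a scale $R=R(d)$ with $R^d\ge d^2$, put $\ell=\min(d,\,d\log R)$. Draw an integer $N\in[R^d,e^\ell R^d]$ with probability proportional to $1/N$. For $R\ge e$, this window is $R\le N^{1/d}\le eR$.

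A statement holds *for typical $N$* if, for every $\varepsilon>0$ and all large $d$, one can discard a set of probability at most $\varepsilon$ so that the statement holds along every sequence of remaining values. Constants in the statement may depend on $\varepsilon$.

*For typical $(d,N)$* has the same meaning, except that $d$ is first drawn uniformly from $\{D,\dots,2D-1\}$, with $R=R(D)$ and $D\to\infty$.

## 3 THE COLLAPSED REGIME

Proofs for this section are in Appendix C.4.

**Proposition 1** (Transfer of the radius)**.** *Let $Y$ be near-minimizers.*

*(i) If $R\ge e$, then for typical $N$ the laws $\nu_Y$ are tight.*

*(ii) If $N\to\infty$ and $\log N=o(d)$, then $w(Y)\to0$, with no exceptional sizes.*

**Proposition 2** (Shell collapse)**.** *If $R\ge e$ and $R/d^{1/4}\to0$, then for typical $N$ all near-minimizers satisfy $\nu_Y\Rightarrow\delta_0$.*

**Proposition 3** (Width of the shell and cost of the population law)**.** *Let $k=1$, $R^d\ge d^2$ and $R^4=o(d/\log d)$. For typical $N$ the following hold.*

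*(i) There is a constant $B$ such that every $Y$ with $\xi(Y)\le1$ satisfies*

$$w(Y)\le B\Big(\frac1{\sqrt{d\ell}}+\sqrt{\frac{\xi(Y)}d}\Big).$$

*(ii) Every sequence with $\nu_Y\Rightarrow\mathcal N(0,1)$ has $\liminf\xi(Y)\ge\frac12$.*

For $R\ge e$, part (i) gives minimizers a width $O(1/d)$, the square of the population width.

**Why the fourth root.** The proofs divide each point by its own spacing. For $\rho\ge\rho'>0$, expanding both sides gives

$$\rho\rho'\Big|\frac y\rho-\frac{y'}{\rho'}\Big|^2=|y-y'|^2+(\rho-\rho')\Big(\frac{|y'|^2}{\rho'}-\frac{|y|^2}{\rho}\Big).$$

If $|y|^2-|y'|^2\le\rho^2$, the last bracket is at least $-\rho$. Hence

$$|y-y'|\ge\rho\ \text{ and }\ |y|^2-|y'|^2\le\rho^2\quad\Longrightarrow\quad\Big|\frac y\rho-\frac{y'}{\rho'}\Big|\ge1.\tag{2}$$

A shell whose width is below the *square* of the spacing can therefore be flattened without lowering any ratio of spacing to radius. The spacing has order $N^{-1/d}$, and its square meets the population width when $N^{1/d}\asymp d^{1/4}$.

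## 4 BEYOND THE THRESHOLD

**Proposition 4** (Sharpness of the exponent)**.** *If $R/D^{1/4}\to\infty$, then for typical $(d,N)$ and all near-minimizers, the laws $\nu_Y$ are tight and every weak limit has a bounded density.*

The proof (Appendix C.5) cuts an optimal spherical code in dimension $d+1$ into thin strips and places them on concentric spheres in $\mathbb R^d$. In most dimensions, each strip is within a constant factor of the largest possible single shell. No knowledge of optimal codes beyond volume bounds is needed.

**Proposition 5** (Recovery of the radial law)**.** *If $R/d^{1/2}\to\infty$, then for typical $N$ all near-minimizers satisfy $\nu_Y\Rightarrow\mathcal N(0,1)$.*

Here optimality forces a symmetry between the rescaled radius and any rescaled linear coordinate. A random linear coordinate is asymptotically Gaussian, so the radius is too (Appendix C.6).

**Moving centroid.** The two-view objective is

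$$\Phi_\beta=\mathcal L_{\rm align}+\frac\eta2\sum_{v=1}^2\mathcal L_\beta(Y^{(v)}).$$

Tangent coordinates are taken at the Lorentz centroid of both views, which is their normalized mean in the hyperboloid model. The alignment term is nonnegative and vanishes on identical views.

**Proposition 6** (Two views)**.** *At fixed $\eta>0$, Propositions 1(i), 2, 4 and 5 hold, under the same hypotheses, for each view of near-minimizers of $\Phi_\beta$.*

## 5 CONCLUSION

In high dimension, the finite-sample guarantee for CurvSpread extends from the critical coefficient to the radius at typical sample sizes. It cannot be extended to the radial fluctuations at any merely exponential sample size. For typical dimensions and sizes, fluctuations of the right order first appear at $N^{1/d}\asymp d^{1/4}$, and they have the right law once $N^{1/d}\gg d^{1/2}$. Their shape between these two scales remains open.

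## REFERENCES

Anonymous. CurvSpread: Critical confinement for hyperbolic graph self-supervision. Submitted to ICLR 2027, 2026.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

A. Barg and O. R. Musin. Codes in spherical caps. arXiv:math/0606734, 2006.

D. Chafaï, R. W. Matzke, E. B. Saff, M. Q. H. Vu, and R. S. Womersley. Riesz energy with a radial external field: When is the equilibrium support a sphere? arXiv:2405.00120, 2024.

H. Cohn and Y. Zhao. Sphere packing bounds via spherical codes. arXiv:1212.5966, 2012.

D. P. Hardin, E. B. Saff, and O. Vlasiuk. Asymptotic properties of short-range interaction functionals. arXiv:2010.11937, 2020.

D. P. Hardin, E. B. Saff, and O. Vlasiuk. Asymptotics of $k$-nearest neighbor Riesz energies. arXiv:2201.00474, 2022.

L. Pronzato and A. Zhigljavsky. Optimal random quantisers for spherically symmetric distributions. arXiv:2610.11772, 2026.

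N. T. Sardari and M. Zargar. New upper bounds for spherical codes and packings. arXiv:2001.00185, 2020.

## A Related Work

**Short-range energies.** Hardin et al. (2020; 2022) identify the limiting densities of minimizers of nearest-neighbor Riesz energies in an external field. Their dimension is fixed, so the transition studied here does not arise.

**Concentration on spheres.** Pronzato & Zhigljavsky (2026) are closest in spirit. They certify numerically that random quantizers on a single sphere are optimal among random quantizers over a range of sizes, and they study the best radius as size and dimension grow. We treat a different objective, optimize over all configurations, and locate the scale at which one shell stops being optimal. Chafaï et al. (2024) study when a continuum Riesz equilibrium is supported on a sphere. In our setting the continuum equilibrium has full support, and collapse is a finite-sample effect.

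**Borrowed tools.** Rotating a code at random and projecting a cap or strip is a standard device (Barg & Musin, 2006; Cohn & Zhao, 2012; Sardari & Zargar, 2020). The one-strip case of Lemma 7(a) is of this type. Our packings are Minkowski arrangements in the sense of Fejes Tóth. We also use greedy codes, Rankin's bound for obtuse vectors, and the covering argument behind F. Riesz's rising sun lemma. The end of Appendix C.6 follows the idea of Maxwell's derivation of the Gaussian law.

## B Limitations and Scope of the Theory

We do not know whether the exceptional sample sizes, or the exceptional dimensions in Proposition 4, can be removed. For $k>1$, collapse is proved only from $N=e^d$ upward. The results are asymptotic in $d$, with constants depending on $k$ and $\chi$, and give no numerical guarantee at $d=64$. They concern global near-minimizers over free embeddings, without clipping or a clamp inside the logarithm. They make no claim about an encoder or a training trajectory.

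## C Proofs and Derivations

Throughout, $d$ and $N$ are large. Positive constants $c,C$, and those implied by $\asymp$, depend only on $k$ and $\chi$.

### C.1 Normalization

By scaling, take $\kappa=1$. The function $U(r)=V(r)-d\log r$ satisfies

$$U'=(d-1)(\chi-\coth r)-\frac1r,\qquad U''=\frac{d-1}{\sinh^2r}+\frac1{r^2}.$$

It is convex, with minimizer $r_d=r^\star+O(1/d)$. From now on, measure lengths in units of $r_d$ and put $W(r)=U(r_dr)-U(r_d)$. Since $V\ge0$,

$$W(r)+d\log r=V(r_dr)-V(r_d)\ge-Cd.\tag{3}$$

Convexity and the formula for $U''$ give the first two bounds below. The third follows from the first, with (3) covering very negative $t$.

$$\begin{gathered}W(r)\ge cd\min\{(r-1)^2,|r-1|\},\qquad W(r)\le Cd(r-1)^2\ \text{ on }[\tfrac12,2],\\ W(e^t)\ge cd\min\{t^2,|t|\}.\end{gathered}\tag{4}$$

Let $\sigma=r^\star\sqrt{\chi^2-1}$ and $\tau=\sigma\sqrt d\log|y|$. Then $W(|y|)=\tau^2/2+o(1)$ for bounded $\tau$. Under $q_\beta$, the density of $\tau$ is proportional to $e^{-W}$, so $\tau\Rightarrow\mathcal N(0,1)$ by (4) and dominated convergence. The statistic defining $\nu_Y$ differs from $\tau$ by $o(1)$ wherever either is bounded. We may therefore work with $\tau$.

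Give a point $y$ with a *mark* $\rho>0$ the energy

$$e(y,\rho)=W(|y|)+d\log\frac{\sqrt2\,|y|}{\rho},$$

extended continuously to $y=0$. Up to an additive constant, $\mathcal L_\beta(Y)$ equals $E(Y)=N^{-1}\sum_ie(y_i,\epsilon_i)$.

### C.2 Packings and regular sizes

A *$k$-family* is a finite list of marked points with $0<\rho_i\le\sqrt2|y_i|$, in which each open ball $B(y_i,\rho_i)$ contains at most $k$ of the points, counting $y_i$. A *packing* is a 1-family, so its points satisfy $|y_i-y_j|\ge\max(\rho_i,\rho_j)$. Deleting points, lowering marks and dilating about the origin preserve these properties.

Write $e_i=e(y_i,\rho_i)$ and $W_i=W(|y_i|)$, so that $e_i\ge W_i\ge0$. Let $f(n)$ be the infimum of the mean energy of $n$-point packings. Deleting a point of largest energy shows that $f$ is nondecreasing.

**Lemma 1.** *We have $|f(n)-\log n|\le Cd$. If $1\le\log n\le2d$, then also $f(n)\le C\sqrt{d\log n}$.*

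*Proof.* A maximal $n^{-1/d}$-separated subset of $\{1\le|y|\le2\}$ has at least $n$ points, by volume. Marks $n^{-1/d}$ give $f(n)\le\log n+Cd$.

In any packing the balls $B(y_i,\rho_i/4)$ are disjoint, and $|y|/|y_i|\in[\frac12,2]$ on the $i$-th ball. The measure $e^{-|\log|y||}|y|^{-d}dy$ has total mass $2d\,v_d$, where $v_d$ is the volume of the unit ball. By (4), $|\log|y_i||\le1+W_i$, so the $i$-th ball has mass at least $v_de^{-e_i-Cd}$. Thus $\sum_ie^{-e_i}\le e^{Cd}$, and Jensen's inequality gives $f(n)\ge\log n-Cd$.

Finally, put $\gamma=\sqrt{2\log n/d}$. If $\gamma>\frac12$, the last claim follows from the first. Otherwise, the cap $\{u\in S^{d-1}:u_1>\gamma\}$ has normalized measure at most $e^{-d\gamma^2/2}=1/n$ (Ball, 1997, Lemma 2.2). A greedy choice gives $n$ unit vectors with pairwise inner products at most $\gamma$. With marks $\sqrt{2(1-\gamma)}$, each has energy at most $d\gamma$. □

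Call $n$ *$A$-regular* if $f(n)-f(m)\le A\log(n/m)$ for all $1\le m\le n$. From now on, $n=\lceil N/k\rceil$.

**Lemma 2.** *For $A\ge2$, the probability that $n$ is not $A$-regular is at most $CA^{-1}\sqrt{d/\ell}$.*

*Proof.* Let $n_1$ be the largest irregular value in the range of $n$, with witness $m_1<n_1$. Let $n_2$ be the largest irregular value in the range with $n_2\le m_1$. Continue in this way until a last pair $(m_J,n_J)$.

The disjoint intervals $(m_j,n_j]$ cover the irregular values. The sum of $1/n$ over those values is therefore at most $\Sigma=\sum_j\log(n_j/m_j)$, and the required probability is at most $C\Sigma/\ell$. By monotonicity, $A\Sigma\le f(n_1)-f(m_J)$.

If $\ell<d$, Lemma 1 bounds the right side by $C\sqrt{d\ell}$. If $\ell=d$, it bounds the right side by $\log(n_J/m_J)+Cd\le\Sigma+Cd$. In both cases $\Sigma\le C\sqrt{d\ell}/A$. □

Assume now that $n$ is $A$-regular, with $2\le A\le d$. Define

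$$\mu=f(n)+A,\qquad g_i=\mu-e_i,\qquad a_i=g_i+W_i,\qquad\theta=\sqrt2\,e^{-\mu/d}.$$

Then $\rho_i=\theta|y_i|e^{a_i/d}$, so $a_i$ is invariant under dilations. Lemma 1 gives $\theta\asymp1/R$.

For a packing $P$ with at most $n$ points, define its *defect* by

$$\operatorname{def}P=A-\frac1n\sum_ig_i.$$

**Lemma 3.** *Let $P$ be a packing with at most $n$ points.*

*(a) For every real $x$, $\sum_i(g_i-x)_+\le Ane^{-x/A}$.*

*(b) We have $0\le\sum_i(-g_i)_+\le n\operatorname{def}P$ and $|P|\ge n(1-\sqrt{2\operatorname{def}P})$.*

*(c) For $K\ge0$, the numbers $T_i=(a_i-W_i/4-K)_+$ satisfy $\sum_iT_i\le CA^{3/2}e^{-K/A}n$.*

*Proof.* By regularity, any $m\ge1$ points of $P$ satisfy

$$\sum(g_i-x)\le m\big(A-x+A\log(n/m)\big)\le Ane^{-x/A},$$

where the second step is $1+\log s\le s$. This proves (a), and $x=0$ gives the first part of (b). With $s=|P|/n$, the same display gives $\operatorname{def}P\ge A(1-s+s\log s)\ge(1-s)^2/2$.

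For (c), consider the points with $j\le\sqrt d\log|y_i|<j+1$, where $j\in\mathbb Z$. By (4), they satisfy

$$W_i/4\ge w_j:=c\min(j^2,\sqrt d\,|j|)-C.$$

Dilate them by $e^{-j/\sqrt d}$. Their new values of $W$ are at most $C$, so their new values of $g$ are at least $a_i-C$. By (a), they contribute at most $Ane^{(C-w_j-K)/A}$ to $\sum_iT_i$. Since $A\le d$, we have $\sum_je^{-w_j/A}\le C\sqrt A$, which completes the proof. □

**The core.** The *$K$-core* of a family keeps the points in $I=\{i:W_i\le4K,\ a_i>0\}$ and lowers their marks so that $a_i$ becomes $\tilde a_i=\min(a_i,2K)$. The definition of $T_i$ gives

$$g_i+W_i\le\tilde a_i\mathbf 1_{i\in I}+T_i\quad(W_i\le4K),\qquad g_i+\tfrac12W_i\le T_i\quad(W_i>4K).\tag{5}$$

In particular, passing to the core lowers $\sum_ig_i$ by at most $\sum_iT_i$.

### C.3 From configurations to packings

Repeat each point of an $n$-point packing $k$ times, and delete the $kn-N$ copies of largest energy. The resulting configuration has $\epsilon_i\ge\rho_i$. Hence $\inf E\le f(n)$, and every $Y$ satisfies

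$$E(Y)\le f(n)+\xi(Y).\tag{6}$$

Say that two marked points *conflict* if $|y_i-y_j|<\max(\rho_i,\rho_j)$. If each marked ball contains at most $k$ points, then a point conflicts with at most $k-1$ points of no larger mark. Greedy coloring in order of increasing mark gives $k$ classes without conflicts.

**Lemma 4.** *Suppose $E(Y)\le f(n)+\xi$ with $|\xi|\le1$. The $N-k$ outermost points, with marks $\min(\epsilon_i,\sqrt2|y_i|)$, form a $k$-family of total energy*

$$S\le N(f(n)+\xi)+Cd\log N.$$

*Regularity of $n$ is not needed.*

*Proof.* Since $E(Y)$ is finite, all spacings are positive. Each retained point has $k$ others of no larger norm, so $0<\epsilon_i\le2|y_i|$.

Color the retained points as above, using the marks $\epsilon_i$. Put $\gamma_i=\epsilon_i^2/(2|y_i|^2)-1\le1$. Within a class, the directions of the points with $\gamma_i\ge\gamma>0$ have pairwise inner products at most $-\gamma$. Expanding the squared norm of their sum shows that there are at most $1+1/\gamma$ of them. Thus the $j$-th largest $\gamma_i$ in a class is at most $2/j$. Lowering the marks costs at most $kd(1+\log N)$ in total.

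If $i$ is discarded and $j$ is retained, then $\epsilon_i\le2|y_j|$. By (3) and (4),

$$e(y_i,\epsilon_i)\ge-Cd-d\log|y_j|\ge-C(d+W_j).$$

Averaging over $j$ gives $e(y_i,\epsilon_i)\ge-C(d+S/N)$. Altogether, $(1-C/N)S\le N(f(n)+\xi)+Cd\log N$. The claim follows because $f(n)\le Cd\log N$. □

If $\overline W$ is the mean of $W_i$ over this family, then (4) and Cauchy–Schwarz give

$$w(Y)\le C\big(\sqrt{\overline W/d}+\overline W/d+1/d+1/N\big).\tag{7}$$

Greedy color classes may exceed size $n$, in which case Lemma 3 does not apply to them. The next lemma balances the classes.

**Lemma 5.** *Let $R\ge e$, and let $n$ be $A$-regular with $A$ fixed. Suppose $E(Y)\le f(n)+\xi$ with $|\xi|\le1$. Then $Y$ contains $k$ disjoint sublists that, suitably marked, are packings of at most $n$ points each, with total defect at most $k\xi+o(1)$.*

*Proof.* The family of Lemma 4 has $\sum_ig_i\ge kn(A-\xi)-o(n)$. Cutting up its color classes writes it as a union of at most $2k$ packings of size at most $n$. By Lemma 3(c), passing to the core with $K=\log d$ loses $o(n)$ from this sum.

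By (4), the logarithms of the remaining marks lie in an interval of length $C\sqrt{(\log d)/d}$. Round them down to multiples of $d^{-5/4}$. This costs at most $d^{-1/4}$ per point and leaves $L=o(d)$ distinct marks.

Split the points of each mark into $k$ conflict-free sets, and list these $kL$ sets by increasing mark. Call a conflicting point in an earlier set a *parent*. Each point has at most $k-1$ parents. It therefore has at most $\Gamma=k^{kL}=n^{o(1)}$ ancestors, itself included. Delete every point that is an ancestor of more than $\sqrt n$ points. At most $k\Gamma\sqrt n$ points are deleted.

Color the remaining points in order. Each uses its own independent random seed to choose uniformly among those of the $k$ colors not taken by its remaining parents. By symmetry, the color of each point is uniform. Two points with no common remaining ancestor have independent colors. Each class size therefore has mean at most $n$ and variance at most $k\Gamma n^{3/2}$.

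By Chebyshev's inequality, some coloring has all classes of size at most $n+n^{4/5}$. Trim them to size at most $n$. Since forming the core we have deleted $O(n^{4/5})$ points, each with $g_i\le2K$, at a cost of $o(n)$. □

**Reduction.** For near-minimizers, (6) and Lemma 5 give $k$ packings with defects tending to zero. By Lemma 3(b), each has $n-o(n)$ points, so together they contain all but $o(N)$ points of $Y$. By Lemma 2, a large fixed $A$ excludes only a set of small probability when $R\ge e$.

It therefore suffices to prove Propositions 1(i), 2, 4 and 5 for the measure $n^{-1}\sum_i\delta_{\tau_i}$ of a packing $P$ satisfying

$$|P|\le n,\qquad n\text{ is $A$-regular with $A$ fixed},\qquad\operatorname{def}P\to0.\tag{8}$$

### C.4 Proofs of Propositions 1–3: collapse

*Proof of Proposition 1.* For (i), assume (8) and take $K=0$ in Lemma 3(c). Since $g_i+\frac34W_i\le T_i$ and $\sum_ig_i\ge0$, we get $\sum_iW_i\le CA^{3/2}n$. Tightness follows from (4).

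For (ii), Lemmas 1 and 4, together with (6) and $W_i\le e_i$, give

$$\overline W/d\le C\sqrt{(\log N)/d}+C(\log N)/N\to0.$$

Now apply (7). □

**Lemma 6** (Flattening)**.** *There is $c_0>0$ with the following property. Let $n$ be $A$-regular with $2\le A\le d$, and put $K=c_0d\theta^4$. Every packing $P$ with at most $n$ points satisfies*

$$\frac1n\Big(\sum_{W_i\le4K}W_i+\frac12\sum_{W_i>4K}W_i\Big)\le\operatorname{def}P+\frac{CA^2}d+CA^{3/2}e^{-K/A}.\tag{9}$$

*Proof.* Recall that $\theta\le\sqrt2$. For small $c_0$, (4) gives $\big||y_i|-1\big|\le\theta^2/20$ on the $K$-core. Squared norms in the core thus differ by at most $\theta^2/4$, while its marks $\tilde\rho_i$ are at least $0.9\,\theta$.

By (2), the points $y_i'=\theta y_i/\tilde\rho_i$ are $\theta$-separated. Give them all the mark $\theta$. The ratios of mark to norm are unchanged, so this is a packing with the same values $\tilde a_i$.

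Its norms are $e^{-\tilde a_i/d}$, where $0<\tilde a_i\le8c_0d$. For small $c_0$ it follows that

$$W_i'\le C\tilde a_i^2/d\le\tilde a_i/2,\qquad g_i'=\tilde a_i-W_i'\ge\tilde a_i/2.$$

Integrating Lemma 3(a) for the new packing over $x\ge0$ gives $\sum_I\tilde a_i^2\le8A^2n$. The same lemma at $x=0$ then gives

$$\sum_I\tilde a_i\le An+\sum_IW_i'\le An+CA^2n/d.$$

Sum (5) over $P$, and insert this bound and Lemma 3(c). □

*Proof of Proposition 2.* Assume (8). Since $K\asymp d/R^4\to\infty$, the right side of (9) tends to zero. By (4), the law of the $\tau_i$ tends to $\delta_0$. □

*Proof of Proposition 3.* Take $A=A_0\sqrt{d/\ell}$ with $A_0$ a large constant. By Lemma 2, $n=N$ is $A$-regular except with probability at most $C/A_0$. Let $\xi(Y)\le1$. Since $N\ge d^2$ and $\ell\le\log N$, the packing of Lemma 4 has

$$\operatorname{def}P\le\xi(Y)+Cd(\log N)/N\le\xi(Y)+C/\ell.$$

If $\ell=d$, then $A$ is constant and $K/\log d\to\infty$. If $\ell<d$, then $K\ge cd$ and $A\le A_0\sqrt d$. In both cases the last term of (9) is eventually at most $1/d$. The right side of (9) is therefore at most $\xi(Y)+CA_0^2/\ell$, and (7) gives (i).

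For (ii), terms of the sequence with $\xi(Y)>1$ may be ignored. The left side of (9) is at least $n^{-1}\sum_i\min(W_i,2K)$, and $K\to\infty$. If $\nu_Y\Rightarrow\mathcal N(0,1)$, its lower limit is at least $\mathbb E[\tau^2/2]=\frac12$. Since $\ell\to\infty$, (ii) follows. □

### C.5 Proof of Proposition 4: concentric layers

A *$t$-code* is a set of unit vectors with pairwise distances at least $t$. For $0<t\le1$, put $p(t)=\max(t^2,t/\sqrt d)$. We use the identity

$$|ru-r'u'|^2=rr'|u-u'|^2+(r-r')^2\qquad(|u|=|u'|=1).\tag{10}$$

**Lemma 7.** *(a) For each $H\ge0$ there is $c_H>0$ such that the following holds for large $d$. Suppose $S^d$ carries a $t$-code of size $M$, and $m$ is an integer with $1\le m\le1/(p(t)\sqrt d)$. Then $\mathbb R^d$ contains a packing of at least $c_HmtM$ points, each of energy at most $d\log(\sqrt2/t)-H$. For $m=1$, its points form a $t$-code on $S^{d-1}$.*

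*(b) Consider points of a packing with $\rho_i\ge t|y_i|$ whose values $\log|y_i|$ lie in an interval of length $p(t)/2$. Their directions are distinct and form a $te^{-1/d}$-code.*

*Proof.* Write $p=p(t)$.

(a) Fix a large constant $L\ge2$, and write points of $S^d$ as $(\sqrt{1-z^2}\,u,z)$. The strips

$$z\in L/\sqrt d+lp+[0,t/\sqrt d),\qquad l=0,\dots,m-1,$$

are disjoint and lie in $[L/\sqrt d,(L+1)/\sqrt d]$. On that interval, the density of $z$ under the uniform measure is at least $c_L\sqrt d$. Averaging over rotations, we may assume that at least $c_LmtM$ code points lie in the strips.

For two of these points, (10) gives $t^2\le(1-L^2/d)|u_i-u_j|^2+2(z_i-z_j)^2$. Hence

$$|u_i-u_j|^2\ge t^2(1+L^2/d)-4(z_i-z_j)^2.$$

Put $\hat t^{\,2}=t^2(1+(L^2-4)/d)$. Send a point of strip $l_i$ to $y_i=s_iu_i$, where $s_i=1+7l_ip$, and give it the mark $\hat ts_i$. Within one strip, $|u_i-u_j|\ge\hat t\ge t$, so there is no conflict.

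For different strips, let $b=(l_i-l_j)p\ge p$. Then $|z_i-z_j|\le2b$. For large $d$ we also have $s_is_j\le2$ and $\hat t^{\,2}s_i\le2b$. By (10),

$$|y_i-y_j|^2\ge s_is_j(\hat t^{\,2}-16b^2)+49b^2\ge\hat t^{\,2}s_i^2+(49-14-32)b^2\ge\hat t^{\,2}s_i^2.$$

So the points form a packing. Since $1\le s_i\le1+7/\sqrt d$, each energy is at most $C+d\log(\sqrt2/t)-(L^2-4)/4$. Choose $L$ large in terms of $H$.

(b) Let $\Delta=\log(|y_i|/|y_j|)\in[0,p/2]$. By (10),

$$|u_i-u_j|^2\ge t^2e^\Delta-4\sinh^2(\Delta/2)\ge t^2+t^2\Delta-2\Delta^2.$$

If $p=t^2$, this is at least $t^2$. Otherwise it is at least $t^2(1-\frac1{2d})\ge t^2e^{-2/d}$. □

*Proof of Proposition 4.* Tightness follows as in Proposition 1(i). Put $m_*=\min(R^2/\sqrt D,R)$, which tends to infinity. Whenever $t\asymp1/R$, we have $1/(p(t)\sqrt d)\asymp m_*$.

*Comparing consecutive dimensions.* For $D\le d\le2D$ and integers $|j|\le4D$, let

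$$M_d(j)=(Re^{j/D})^{d-1}.$$

Let $e^{-\phi_d(j)}$ be the largest $t$ for which $S^{d-1}$ carries a $t$-code with at least $M_d(j)$ points. Then $\phi_d$ is nondecreasing, and

$$M_{d+1}(j)\asymp R\,M_d(j),\qquad2\le\frac{M_d(j+1)}{M_d(j)}\le e^2,\qquad\phi_d(j)=\log R+O(1).$$

The last estimate follows from the packing and covering bounds, since a cap of Euclidean radius $t\le2$ has measure between $(ct)^{d-1}$ and $(Ct)^{d-1}$.

Lemma 7(a), with $m=1$ and $H=0$, gives a constant integer $j_0\ge0$ such that

$$X(d,j):=\phi_{d+1}(j)-\phi_d(j-j_0)\ge0\qquad(D\le d<2D,\ |j|\le3D).$$

Write $X=[\phi_{d+1}(j)-\phi_d(j)]+[\phi_d(j)-\phi_d(j-j_0)]$. The first term telescopes in $d$ and the second in $j$, so $\sum_{d,j}X(d,j)\le CD$. For any $B>0$, at most $CD^2/B$ pairs therefore have $X>B/D$.

Now let $j=j(d,N)$ be the least integer with $M_d(j)\ge n/m_*$. Since $1\le R/m_*\le\sqrt D$, we have $|j|\le2D$. Given $d$, the value of $j$ determines $N$ up to a bounded factor, so each pair $(d,j)$ has probability at most $C/D^2$. Hence, for every fixed integer $j_1\ge0$ and large $D$,

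$$\phi_{d+1}(j+j_1)\le\phi_d(j+j_1)+B/D\tag{11}$$

except with probability at most $C/B$. This constant $C$ does not depend on $j_1$.

*The competitor.* Choose $A$ and $B$ so that the exceptional probabilities in Lemma 2 and (11) are small, and put $H=2B+A+3$. Apply Lemma 7(a) to a code attaining $\phi_{d+1}(j+j_1)$, with the largest permitted $m$. The resulting packing has at least $c\,c_H2^{j_1}n$ points. Fix $j_1$ so that this is at least $n$. When (11) holds, we obtain

$$f(n)\le d\log\sqrt2+d\,\phi_d(j+j_1)+2B-H.\tag{12}$$

*Counting points in a shell.* Let $P$ satisfy (8). By Lemma 3(b), all but $o(n)$ of its points have $g_i\ge-1$. These points satisfy $\rho_i\ge t|y_i|$ with $t=\theta e^{-1/d}\asymp1/R$. By (12) and the choice of $H$,

$$-\log(te^{-1/d})\le\phi_d(j+j_1)-1/d.$$

By Lemma 7(b) and the definition of $\phi_d$, an interval of length $p(t)/2$ contains $\log|y_i|$ for fewer than $M_d(j+j_1)\le e^{2j_1+2}n/m_*$ of these points. Thus any interval of length $s$ contains $\tau_i$ for at most

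$$Ce^{2j_1}(s+1/m_*)\,n+o(n)$$

points of $P$. Since $m_*\to\infty$, every limit has density at most $Ce^{2j_1}$. □

### C.6 Proof of Proposition 5: exchanging the radius with a coordinate

Assume (8). By hypothesis, $\theta\sqrt d\to0$.

*Planar coordinates.* Take any sequence of unit vectors $v=v_d$. Write $y=zv+\bar y$ with $\bar y\perp v$, and set

$$\Pi(y)=\sqrt d\,\big(\sigma\log|\bar y|,\ z\big)\in\mathbb R^2,$$

placing points with $\bar y=0$ at infinity. The vectors $\Pi(y)$ and $(\tau,\sqrt d\,z)$ differ by $o(1)$ wherever either is bounded. Let $\nu$ be a vague subsequential limit of $n^{-1}\sum_i\delta_{\Pi(y_i)}$.

For bounded $\Pi(y)$ we have $d\log(|y|/|\bar y|)=dz^2/2+o(1)$, and hence

$$e(y,\rho)=\tfrac12|\Pi(y)|^2+d\log\frac{\sqrt2\,|\bar y|}{\rho}+o(1).$$

For $b\in\mathbb R^2$, consider the similarity

$$\Lambda_by=e^{b_1/(\sigma\sqrt d)}\,y+b_2v/\sqrt d,$$

which scales marks by its dilation factor. It preserves $|\bar y|/\rho$, and on bounded sets it translates $\Pi$ by $b+o(1)$. It therefore changes the energy of a point at $x=\Pi(y)$ by $G_b(x)+o(1)$, where

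$$G_b(x)=\tfrac12\big(|x+b|^2-|x|^2\big).$$

*Swapping two cells.* Let $Q$ and $Q+b$ be disjoint closed rectangles with $\nu$-null boundaries, and fix $K,\zeta>0$. Pass to the $K$-core of $P$. Its defect is at most $CA^{3/2}e^{-K/A}+o(1)$. By Lemma 3(b), the proportion of points lost tends to zero as $d\to\infty$ and then $K\to\infty$.

Delete the core points whose $\Pi$-image lies within $\zeta$ of either boundary. Each deletion raises the defect by at most $2K/n$. Apply $\Lambda_b$ to the remaining points over $Q$, and $\Lambda_{-b}$ to those over $Q+b$.

We check that the result is a packing for large $d$. No conflict arises within either moved group or among the unmoved points. A moved point and a point of another group have $\Pi$-images at least $\zeta$ apart. The map $\Pi$ is $C\sqrt d$-Lipschitz within distance $\frac14$ of a moved point, so the two points are at least $c\zeta/\sqrt d$ apart. All marks are at most $3\theta=o(d^{-1/2})$, so they do not conflict.

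The new packing has nonnegative defect, by Lemma 3(b). Let $d\to\infty$, then $\zeta\to0$, then $K\to\infty$. With $\nu^b(\cdot)=\nu(\cdot+b)$, we obtain

$$\int_QG_b\,d\nu-\int_QG_b\,d\nu^b\ge0.$$

For $b\ne0$, this holds for all small rectangles whose sides avoid a countable set of lines. So $G_b\cdot(\nu-\nu^b)$ is a nonnegative measure, and

$$\nu\ge\nu^b\quad\text{on }\{x:|x+b|>|x|\}.\tag{13}$$

*Symmetry.* Let $F_s$ be the convolution of $\nu$ with a nonnegative mollifier supported in the disk of radius $s$. By (13), $F_s(x)\ge F_s(x')$ whenever $|x'|>|x|+2s$.

Let $\iota$ exchange the two coordinates, and let $\psi\ge0$ be continuous with compact support in $\mathbb R^2\setminus\{0\}$. For $\lambda>1$ and small $s$,

$$\int\psi(x)F_s(x)\,dx\ge\int\psi(x)F_s(\lambda\iota x)\,dx.$$

Letting $s\to0$ and then $\lambda\to1$ gives $\int\psi\,d\nu\ge\int\psi\circ\iota\,d\nu$. Applying this to $\psi\circ\iota$ gives equality. Since $\iota$ fixes the origin, $\nu$ is $\iota$-invariant.

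*Averaging over the direction.* The sequence $v_d$ and the subsequence were arbitrary. Hence, for every $\psi\in C_c(\mathbb R^2)$,

$$\sup_{|v|=1}\Big|\frac1n\sum_i(\psi-\psi\circ\iota)\big(\tau_i,\sqrt d\,\langle y_i,v\rangle\big)\Big|\to0.$$

Let $\pi$ be a weak subsequential limit of the law of the $\tau_i$. It is a probability measure, by tightness. For $v$ uniform on the sphere, $\sqrt d\,\langle y,v\rangle\Rightarrow\mathcal N(0,1)$ uniformly over $y$ with bounded $\tau$. Averaging over $v$ therefore shows that $\pi\otimes\mathcal N(0,1)$ is $\iota$-invariant. Its two marginals agree, so $\pi=\mathcal N(0,1)$. □

### C.7 Proof of Proposition 6: the moving centroid

Let $R\ge e$, and let $n$ be $A$-regular with $A$ fixed. Replace $\mathcal L_\beta$ by $E$ in $\Phi_\beta$, which changes it by a constant. Defects are nonnegative, so Lemma 5 with negative $\xi$ gives $\inf E\ge f(n)-o(1)$. It suffices to show that

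$$\inf\Phi_\beta\le\eta f(n)+o(1).$$

Indeed, each view of a near-minimizer of $\Phi_\beta$ is then a near-minimizer of $E$.

Take an $n$-point packing with mean energy at most $f(n)+1/n$. By Lemma 3(b), all its energies are at most $\mu+1$, so its radii are at most $C\log N$. Repeat each point $k$ times and keep the $N-2$ copies of least energy.

On the hyperboloid, a point with geodesic radius $r$ and direction $u$ has spatial part $\sinh(r)\,u$. The sum $s$ of these spatial parts satisfies $|s|\le N^C$. Add two points with spatial parts $N^{C'}v$ and $-N^{C'}v-s$, where $|v|=1$ and $C'$ is a large constant. The spatial parts now sum to zero, so the Lorentz centroid is the origin.

The two new points lie outside all marked balls. Their spacings are at least one and their radii are $O(\log N)$, so their energies are $O(d\log N)$. The configuration therefore has $E\le f(n)+o(1)$. Using it for both views makes the alignment term vanish and proves the bound. □
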